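# A ZERO–ONE CRITERION FOR OPTIMAL STATIONARY RULES UNDER A ONE-SIDED BOUND ON DISCOUNTED COSTS

Claude

*Autonomous unpublished manuscript*

## NONTECHNICAL SUMMARY

A system moves among countably many states. In each period one of finitely many actions is taken and a bounded cost is paid. The aim is to minimize the expected long run cost per period. A policy is stationary if it looks only at the present state, possibly tossing a coin.

Ross showed that stationary policies come arbitrarily close to the optimum under a one-sided bound on discounted costs. The bound holds whenever the system can be replaced by a new one. Whether the optimum is actually attained is more delicate. In one of his examples a stationary policy attains it only by randomizing, and in another no stationary policy attains it.

This paper determines exactly when an optimal stationary policy exists, under a weaker form of Ross's bound. Consider the long run fraction of time spent in each state. These fractions may add up to less than one, the remaining time being spent ever farther away. A replacement problem has an optimal stationary policy if and only if the optimal cost can be approached with fractions which, in the limit, add up to one or to zero. In the general case the same test is applied to each closed set of communicating states. When the test fails, no policy with finite memory is optimal either.

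For replacement problems we also characterize the transition laws which have an optimal stationary policy for every bounded cost. We show that such a policy always exists for a single queue which can be reset and whose costs and transitions do not depend on its length while it is nonempty. A final example shows that the criterion fails if the one-sided bound is dropped.

## Introduction

Let $I$ be a denumerable set of states. In state $i$ an action $a$ is selected from a finite set, the cost $C(i,a)$ is paid, and the next state is $j$ with probability $P(i,j:a)$. The costs are bounded, and $\|C\|=\sup|C(i,a)|$. These hypotheses are in force throughout. We write $X_t$ and $\Delta_t$ for the state and the action at time $t$, and $P_ah(i)=\sum_jP(i,j:a)h(j)$.

A rule may use the whole history and may randomize. It is *stationary* if the law of $\Delta_t$ given the history is a fixed function of $X_t$. A stationary rule is *deterministic* if it never randomizes, and *completely mixed* if it gives every action positive probability. For a stationary rule $S$, let $C_S$ and $P_S$ be its expected cost and transition operator.

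A rule has *finite memory* if it keeps a variable $m_t$ in a finite set, draws $\Delta_t$ from a law depending only on $(X_t,m_t)$, and draws $m_{t+1}$ from a law depending only on $(X_t,m_t,\Delta_t,X_{t+1})$.

For $X_0=i$ and $0<\beta<1$ put

$$\varphi(i,R)=\limsup_{n\to\infty}\frac1nE_R\sum_{t<n}C(X_t,\Delta_t),\qquad \psi(i,\beta,R)=E_R\sum_{t\ge0}\beta^tC(X_t,\Delta_t).$$

Let $g(i)$ and $V_\beta(i)$ be their infima over $R$. A rule is *optimal from $i$* if $\varphi(i,R)=g(i)$, and *optimal* if this holds for all $i$. We use two classical facts:

$$V_\beta(i)=\min_a\{C(i,a)+\beta P_aV_\beta(i)\},\tag{1}$$

$$\limsup_{\beta\to1}(1-\beta)\psi(i,\beta,R)\le\varphi(i,R).\tag{2}$$

A stationary deterministic rule $R_\beta$ which takes the minimizing actions in (1) attains $V_\beta$ [1].

State $j$ is *accessible* from $i$ if some rule leads from $i$ to $j$ with positive probability. A *class* is a nonempty set of mutually accessible states which no action can leave. A model may have many classes or none. An *ergodic set* of a Markov chain, or of a stationary rule, is a closed irreducible set of positive recurrent states.

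Derman [5] asked whether stationary rules suffice for the average cost. Ross [12], following Taylor's use of the discounted problem [17], proved that they do if the differences $V_\beta(j)-V_\beta(0)$ are uniformly bounded. When the differences are only bounded above, he obtained $\epsilon$-optimal stationary rules (Theorem 3.1 of [12]; we use the numbering of the technical report). His Examples 4.4 and 5.1 satisfy this upper bound. In the first an optimal stationary rule exists but must randomize, and in the second none exists. Further counterexamples are in [7] and [13].

Later work has mainly exploited the opposite bound. Sennott [15], Schäl [14], and Feinberg, Kasyanov and Zadoianchuk [6] use a uniform lower bound, with pointwise upper bounds, to obtain an optimality inequality and a deterministic optimal rule. Borkar [2] and Yu [19] use conditions which prevent mass from escaping to infinity, and Xia, Guo and Cao [18] use a continuity condition for ergodic models. These are sufficient conditions. Cavazos-Cadena [3] gives conditions which are also necessary, but for bounded solutions of the functional equation. We know of no earlier necessary and sufficient condition for an optimal stationary rule under Ross's upper bound, even for replacement processes.

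The limit

$$G=\lim_{\beta\to1}\ \sup_j\,(1-\beta)V_\beta(j)$$

always exists, and $g(i)\le G$ (Lemma 1.1). Our hypothesis is the following.

**Assumption (U):** $g(i)=G$ for all $i$.

Ross's upper bound implies (U) on the states accessible from $0$. The main result, Theorem 3.3, says that under (U) an optimal stationary rule exists if and only if, in every class, the cost $G$ can be approached with limiting state frequencies of total mass 1 or 0. Equivalently, every class has one of two properties:

- it contains an ergodic set of a stationary deterministic rule with cost $G$;
- its optimal cost is unchanged by a surcharge on any finite set of states.

The three cases of full, zero and intermediate mass parallel those of Lions's concentration-compactness principle [9]. Here the vanishing case also yields an optimal stationary rule.

Section 1 solves a functional inequality, with an error vanishing at infinity, in every model. Section 2 builds one stationary rule from a sequence of equilibrium laws which escape to infinity. Neither construction uses (U). Section 3 combines them to prove the criterion. Section 4 treats replacement processes, and Section 5 shows that (U) cannot be dropped.

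## 1. On a functional inequality which always has a solution

Call $\gamma$ *feasible* if there are a bounded function $h$ and a stationary deterministic rule $f$ such that

$$C_f+P_fh\le\gamma+h.\tag{3}$$

By adding a constant we may always take $h\ge0$. Put $G_\beta=\sup_j(1-\beta)V_\beta(j)$. Parts (i) and (ii) of the next lemma are Ross's argument for his Theorem 3.1.

**Lemma 1.1:**

(i) If (3) holds, then $\varphi(i,f)\le\gamma$ for all $i$.

(ii) $G_\beta$ is feasible, with $f=R_\beta$.

(iii) $G=\lim_{\beta\to1}G_\beta$ exists and is the infimum of the feasible numbers. In particular $g(i)\le G$.

**Proof:** Summing (3) along the process gives $E_f\sum_{t<n}C\le n\gamma+h(i)$, which proves (i). For $f=R_\beta$, (1) gives

$$C_f+P_fV_\beta=V_\beta+(1-\beta)P_fV_\beta\le V_\beta+G_\beta,$$

which proves (ii). If (3) holds with $h\ge0$, then $C_f+\beta P_fh\le\gamma+h$, so $V_\beta\le\gamma/(1-\beta)+h$. Hence $\limsup G_\beta\le\gamma$ for every feasible $\gamma$. Together with (ii) this proves (iii). QED

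**Lemma 1.2:** Suppose that every state is accessible from $0$ and that, for some sequence $\beta_r\to1$,

$$(1-\beta_r)\sup_j\,[V_{\beta_r}(j)-V_{\beta_r}(0)]\to0.$$

Then (U) holds.

**Proof:** By the hypothesis and (2), $G=\lim(1-\beta_r)V_{\beta_r}(0)\le g(0)$.

Fix $i$ and $\epsilon>0$. Starting from $0$, choose a rule and a time $n$ with $p=P(X_n=i)>0$. If $X_n=i$, continue with a rule of average cost at most $g(i)+\epsilon$. Otherwise continue with a rule of average cost at most $G+\epsilon$ from every state. Fatou's lemma gives

$$G\le g(0)\le p\,g(i)+(1-p)G+\epsilon.$$

Since $p$ does not depend on $\epsilon$, we get $g(i)\ge G$. QED

A function *vanishes at infinity* if, for each $\eta>0$, its absolute value exceeds $\eta$ at only finitely many points.

**Theorem 1.3:** In any model, and for any $\epsilon>0$, there are a completely mixed stationary rule $S$, a finite function $h\ge0$, and a function $e$ vanishing at infinity with $0<e\le\epsilon$, such that

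$$C_S+P_Sh\le G+e+h.\tag{4}$$

For any initial state $i$, any stopping time $\tau$ and any $n$,

$$E_S\sum_{t<n\wedge\tau}[C(X_t,\Delta_t)-G-e(X_t)]\le h(i).\tag{5}$$

**Proof:** We first construct a function which tends to infinity but has bounded upward drift. Since the action sets are finite, there are finite sets $I_0\subset I_1\subset\cdots$ with union $I$ such that

$$\sum_{j\notin I_{m+1}}P(i,j:a)\le2^{-m-1}\qquad\text{for all } i\in I_m\text{ and all }a.$$

Let $\ell(i)=\frac12\sum_{m\ge0}1\{i\notin I_m\}$. Every set $\{\ell\le c\}$ is finite. If $2\ell(i)=m$, then $i\in I_k$ for all $k\ge m$, and so

$$2P_a\ell(i)\le m+1+\sum_{k\ge m}2^{-k-1}\le m+2.$$

Thus $P_a\ell\le\ell+1$ for every action.

Put $\epsilon_k=\epsilon/(3k)$ for $k\ge1$. By Lemma 1.1 there are $f_k$ and bounded $h_k\ge0$ satisfying (3) with $\gamma=G+\epsilon_k$. Define

$$u_k=h_k+k+\epsilon_k\ell,\qquad h=\min_{k\ge1}u_k.$$

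Since $u_k\ge k$, the minimum at $i$ is attained at some index $k(i)$. For $k=k(i)$ and $a=f_k(i)$,

$$C(i,a)+P_ah(i)\le C(i,a)+P_au_k(i)\le G+2\epsilon_k+h(i).$$

For every other action $a'$ we have $P_{a'}h(i)\le P_{a'}u_1(i)<\infty$. We may therefore give all the other actions probabilities which are positive but so small that (4) holds with $e(i)=3\epsilon_{k(i)}$.

If $k(i)=k$, then $u_k(i)\le u_{k+1}(i)$, so

$$(\epsilon_k-\epsilon_{k+1})\ell(i)\le1+\sup h_{k+1}.$$

Hence each index is used at only finitely many states, and $e$ vanishes at infinity.

Finally, $E_Sh(X_t)\le E_Su_1(X_t)<\infty$. Summing (4) up to time $n\wedge\tau$ and using $h\ge0$ gives (5). QED

**Remark:** If $S$ has no ergodic set, then the expected fraction of time spent in any finite set tends to zero. The average of $E_Se(X_t)$ then tends to zero, and (5) gives $\varphi(i,S)\le G$ for all $i$. The next section supplies what is needed when $S$ is positive recurrent.

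## 2. Construction of a stationary rule from escaping equilibrium laws

For a nonnegative function $x$ on the pairs $(i,a)$, write

$$x(i)=\sum_ax(i,a),\qquad |x|=\sum_ix(i),\qquad\langle C,x\rangle=\sum_{i,a}C(i,a)x(i,a).$$

We call $|x|$ the *mass* of $x$. We call $x$ *balanced* if

$$x(j)=\sum_{i,a}x(i,a)P(i,j:a)\qquad\text{for all }j.$$

Let $\mathcal L$ be the cone of balanced $x$ of finite mass, and let $\mathcal M$ consist of those of mass one. Let $S_x$ be the stationary rule which takes $a$ with probability $x(i,a)/x(i)$ wherever $x(i)>0$.

The equilibrium law of $(X_t,\Delta_t)$ on an ergodic set belongs to $\mathcal M$. Conversely, each $\mu\in\mathcal M$ is a mixture of the equilibrium laws of ergodic sets of $S_\mu$. For these and other standard facts on Markov chains see [4]. We also use Scheffé's lemma: if probability vectors converge pointwise to a probability vector, then they converge in $\ell^1$.

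**Theorem 2.1:** Let $H$ be a class on which some completely mixed rule is positive recurrent. Let $\mu_1,\mu_2,\ldots\in\mathcal M$ be carried by $H$, with $\mu_k\to0$ pointwise and $\limsup\langle C,\mu_k\rangle\le\gamma$. Then there is a stationary rule $S$ on $H$ with $\varphi(i,S)\le\gamma$ for all $i\in H$.

**Proof:** We shall add up a sparse subsequence of the $\mu_k$. Each new term will become visible only on a much longer time scale than its predecessors, and will then account for only a small share of the time.

Fix $z\in H$ and let $\tau=\min\{t\ge1:X_t=z\}$. For a finite, strictly positive function $\nu$ on the pairs of $H$, define

$$O^\nu_T(j,a)=\nu(z)\,E_{S_\nu}\Big[\sum_{t<\tau\wedge T}1\{X_t=j,\Delta_t=a\}\ \Big|\ X_0=z\Big].$$

We need two properties.

(a) If $\nu\in\mathcal L$, then $S_\nu$ is irreducible and positive recurrent on $H$. The cycle formula for its invariant measure shows that $O^\nu_T$ increases to $\nu$ as $T\to\infty$.

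(b) For fixed $T$, the map $\nu\mapsto O^\nu_T$ is continuous from pointwise convergence to $\ell^1$. Indeed, the probability of each history of length $T$ is continuous in $\nu$, and Scheffé's lemma applies to the law of this history.

Let $\nu_0$ be the equilibrium law of the given completely mixed rule. It is strictly positive. Suppose that

$$\nu_n=\nu_0+\mu_{k_1}+\cdots+\mu_{k_n}$$

has been chosen. By (a) there is $T_n\ge n^2$, larger than the preceding $T_m$, with $\|O^{\nu_n}_{T_n}-\nu_n\|_1\le\frac12$. By (b) there are a finite set of pairs $F_n$ and a number $\eta_n>0$ such that

$$\sum_{(i,a)\in F_n}|\nu(i,a)-\nu_n(i,a)|\le\eta_n\quad\Longrightarrow\quad\|O^\nu_{T_n}-\nu_n\|_1\le1.\tag{6}$$

We arrange that the $F_n$ increase to the set of all pairs of $H$ and that $\eta_n\le\eta_{n-1}/2$. Now choose $k_{n+1}$, larger than the preceding indices, so that $\mu_{k_{n+1}}$ gives $F_n$ mass at most $\eta_n/2$.

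Let $\nu=\lim\nu_n$. The mass of $\nu-\nu_n$ on $F_n$ is at most $\sum_{m\ge n}\eta_m/2\le\eta_n$. So $\nu$ is finite at every pair, and (6) applies for every $n$. Put $S=S_\nu$ and $O_T=O^\nu_T$.

Since $|\nu_n|=n+1$, we have $n\le|O_{T_n}|\le n+2$. Since $O_T$ increases with $T$, it follows that

$$\|O_T-\nu_n\|_1\le4\qquad\text{for }T_n\le T\le T_{n+1}.\tag{7}$$

Also $\nu(z)T_nP(\tau=\infty)\le|O_{T_n}|\le n+2$. As $T_n\ge n^2$, the irreducible chain of $S$ is recurrent.

Fix $\epsilon>0$ and let $w=C-\gamma-\epsilon$. Then $\langle w,\nu_n\rangle\to-\infty$. By (7) there is $T^*$ with $\langle w,O_T\rangle\le0$ for all $T\ge T^*$. Start at $z$ and split the path at its visits to $z$. This gives, for every $N$,

$$E_S\sum_{t<N}w(X_t,\Delta_t)=\sum_{s<N}P(X_s=z)\,\frac{\langle w,O_{N-s}\rangle}{\nu(z)}\le(T^*)^2\|w\|,$$

because fewer than $T^*$ terms are positive and each is at most $T^*\|w\|$.

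From another initial state in $H$ we must add at most $\|w\|\,E(\tau\wedge N)$, which is $o(N)$ by recurrence. Hence $\varphi(i,S)\le\gamma+\epsilon$ for every $\epsilon>0$. QED

## 3. On the existence of an optimal stationary rule

Given an initial state $i$, a rule $R$ and a discount factor $\beta$, the *discounted frequencies* are

$$x(j,a)=(1-\beta)\sum_t\beta^tP_R(X_t=j,\Delta_t=a).$$

They have mass one, they satisfy $\langle C,x\rangle=(1-\beta)\psi(i,\beta,R)$, and

$$x(j)=(1-\beta)1\{j=i\}+\beta\sum_{k,a}x(k,a)P(k,j:a).\tag{8}$$

**Definition:** An *optimal frequency* of a class $H$ is a pointwise limit of discounted frequencies $x_r$, formed with one initial state in $H$, arbitrary rules $R_r$ and discount factors $\beta_r\to1$, such that $\limsup\langle C,x_r\rangle\le G$.

The rules $R_\beta$ always supply such a limit along a subsequence. Its mass lies in $[0,1]$.

For a class $H$ and a finite set $F\subset H$, a superscript $F$ refers to the model with state space $H$ and costs $C^F(i,a)=C(i,a)+1\{i\in F\}$. The next lemma shows that a surcharge which can be avoided from one state of a class can be avoided uniformly.

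**Lemma 3.1:** If $\liminf_{\beta\to1}(1-\beta)V^F_\beta(i_0)\le G$ for one $i_0\in H$, then $G^F\le G$.

**Proof:** Fix $\gamma>G$, and take $f$ and $h$ as in (3) with $0\le h\le N$. Let

$$U=V^F_\beta-\frac{\gamma}{1-\beta},\qquad s=\max\{0,\sup_HU\}.$$

Thus $U$ is the optimal discounted cost for the costs $C^F-\gamma$. There are $\beta$ arbitrarily near 1 with $U(i_0)\le0$, and we consider only these.

From any $j\in H$, use $f$ until $F$ is reached and then proceed optimally. Since $C_f-\gamma\le h-\beta P_fh$, the first stage contributes at most $N$. Hence

$$s\le N+\max\{0,\max_FU\}.$$

Since $F$ is finite, there are $n$ and $p>0$, independent of $\beta$, such that from each $z\in F$ some rule is in $i_0$ at a time $n_z\le n$ with probability at least $p$. Therefore

$$U(z)\le n\|C^F-\gamma\|+(1-p)s.$$

The two inequalities give $s\le(N+n\|C^F-\gamma\|)/p$, a bound independent of $\beta$. Since $G^F_\beta\le\gamma+(1-\beta)s$, we obtain $G^F\le\gamma$. QED

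The extreme point argument in the next lemma is standard; compare Borkar [2].

**Lemma 3.2:** Under (U), $\langle C,\mu\rangle\ge G$ for all $\mu\in\mathcal M$. If equality holds for some $\mu$ carried by a class $H$, then some stationary deterministic rule has an ergodic set in $H$ with average cost $G$.

**Proof:** By (U) every ergodic set has average cost at least $G$. This gives the inequality.

The $\mu\in\mathcal M$ carried by $H$ with $\langle C,\mu\rangle=G$ therefore form a face of $\mathcal M$, which is closed and bounded in $\ell^1$. Every nonempty closed bounded convex subset of $\ell^1$ has an extreme point (Lindenstrauss [8]). So this face contains an extreme point $\mu$ of $\mathcal M$, which must be the equilibrium law of a single ergodic set.

Suppose that $S_\mu$ randomized at a state $z$ of this set. Splitting the cycles from $z$ according to their first action would express $\mu$ as a mixture of distinct members of $\mathcal M$. Hence $S_\mu$ is deterministic on the set. QED

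**Theorem 3.3:** Under Assumption (U) the following are equivalent.

(i) There is an optimal stationary rule.

(ii) Every class contains a state from which some finite memory rule is optimal.

(iii) Every class has an optimal frequency of mass 0 or 1.

(iv) Every class $H$ has at least one of the following properties:

- **(A)** Some stationary deterministic rule has an ergodic set in $H$ with average cost $G$.
- **(B)** $g^F(i)=G$ for all $i\in H$ and all finite $F\subset H$.

**Proof:** It is clear that (i) implies (ii).

*(ii) implies (iii).* Let the finite memory rule $R$ be optimal from $i\in H$, and consider the Markov chain $(X_t,m_t)$.

If this chain cannot reach an ergodic set, then the frequency of each of its states tends to zero. Since the memory is finite, the discounted frequencies of $R$ tend to zero. By (2), zero is an optimal frequency.

Otherwise the chain enters some ergodic set with probability $p>0$. Let $\gamma$ be the average cost on that set, and suppose that $\gamma>G$. By Lemma 1.1 there is a rule $f$ with $\varphi(\cdot,f)\le\gamma'<\gamma$. Switching to $f$ on entering the set gives, by Fatou's lemma, an average cost at most $G-p(\gamma-\gamma')$. This contradicts (U), so $\gamma\le G$.

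The equilibrium law of $(X_t,\Delta_t)$ on this set belongs to $\mathcal M$, so Lemma 3.2 gives (A). The rule in (A), started in its ergodic set, yields an optimal frequency of mass one.

*(iii) implies (iv).* Let $x=\lim x_r$ be an optimal frequency of $H$.

If $|x|=1$, the convergence is in $\ell^1$. Then $x\in\mathcal M$ by (8), and $\langle C,x\rangle\le G$. Lemma 3.2 gives (A).

If $x=0$, then $\limsup\langle C^F,x_r\rangle\le G$ for every finite $F\subset H$. By Lemmas 3.1 and 1.1, $G=g(i)\le g^F(i)\le G^F\le G$ on $H$. This is (B).

*(iv) implies (i).* We first find an optimal stationary rule on a class $H$ with property (B). Let finite sets $F_k$ increase to $H$. By (2) and Lemma 3.1, $G^{F_k}\le G$. Apply Theorem 1.3 on $H$ with the costs $C^{F_k}$ and with $\epsilon=1/k$. The resulting rule $S_k$ is completely mixed, and hence irreducible on $H$. There are two cases.

Case 1: Some $S_k$ is not positive recurrent. Since $C\le C^{F_k}$, the remark after Theorem 1.3 gives $\varphi(\cdot,S_k)\le G^{F_k}\le G$ on $H$.

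Case 2: Every $S_k$ is positive recurrent, with equilibrium law $\mu_k$. By (5),

$$\langle C,\mu_k\rangle+\sum_{i\in F_k}\mu_k(i)\le G+\frac1k.$$

By Lemma 3.2 the first term is at least $G$. Hence $\mu_k\to0$ pointwise and $\langle C,\mu_k\rangle\to G$. Theorem 2.1 now gives a stationary rule with average cost at most $G$ on $H$.

It remains to assemble a rule on all of $I$. For a class with (B), let $Z_H=H$ and use the rule just found. For any other class, let $Z_H$ be the ergodic set in (A) and use its deterministic rule there. Let $Z$ be the union of the $Z_H$. Outside $Z$ use a rule $S$ given by Theorem 1.3 for the whole model. Call the resulting stationary rule $R^*$. The set $Z$ is closed under $R^*$, and $\varphi(j,R^*)\le G$ for $j\in Z$.

Every state outside $Z$ is transient under $R^*$. Otherwise it would lie in a closed irreducible set disjoint from $Z$. Since $R^*$ is completely mixed there, that set would be a class. But every class meets $Z$.

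Let $\tau$ be the entrance time of $Z$. The states outside $Z$ are transient and $e$ vanishes at infinity, so $E\sum_{t<n\wedge\tau}e(X_t)=o(n)$. By (5),

$$E_{R^*}\sum_{t<n\wedge\tau}[C(X_t,\Delta_t)-G]\le o(n).$$

Conditioning on $(\tau,X_\tau)$ and applying Fatou's lemma gives

$$\limsup_n\frac1nE_{R^*}\sum_{\tau\le t<n}[C(X_t,\Delta_t)-G]\le0.$$

Hence $\varphi(i,R^*)\le G=g(i)$ for all $i$. QED

Note how the theorem separates Ross's two examples. In his Example 4.4 all costs are positive and $G=0$, so every optimal frequency has mass zero. In his Example 5.1 the equilibrium laws of the nearly optimal rules converge to the weights $2^{-j}/3$, $j\ge0$, which have mass $2/3$.

**Corollary 3.4:** If (U) holds and all transitions are deterministic, then there is an optimal stationary rule, possibly randomized.

**Proof:** Suppose that (B) fails in a class, so that $g^F(i)=G+2\kappa$ for some $i$, some finite $F$ and some $\kappa>0$. By Lemma 1.1, $\varphi(i,R_\beta)\le G_\beta\to G$. So for $\beta$ near 1 the path of $R_\beta$ from $i$ visits $F$ with upper frequency at least $\kappa$.

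This path must end in a simple cycle which meets $F$ and has length at most $|F|/\kappa$. There are only finitely many such cycles. One of them occurs for $\beta$ arbitrarily near 1, and its average cost is therefore $G$. Thus (A) holds. QED

## 4. Replacement Processes

In a *replacement process* every state has an action $a_0$ which leads to state $0$ with certainty, and $X_0=0$. We discard the states not accessible from $0$, so that $I$ is a single class.

Since $V_\beta(j)\le\|C\|+\beta V_\beta(0)\le V_\beta(0)+2\|C\|$, Lemma 1.2 gives (U) for every bounded cost. Write $g$ for the common value of $g(i)$ and $G$.

**Theorem 4.1:** In a replacement process, $g=\inf_{\mu\in\mathcal M}\langle C,\mu\rangle$. Moreover, for any fixed strictly positive function $w$ on $I$ which vanishes at infinity, the following are equivalent.

(i) Some stationary rule is optimal from $0$.

(ii) Some finite memory rule is optimal from $0$.

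(iii) Some sequence $\mu_n\in\mathcal M$ with $\langle C,\mu_n\rangle\to g$ has a pointwise limit of mass 0 or 1.

(iv) Either (A) holds, or the costs $C+w$ have the same optimal average cost as $C$.

**Proof:** Let $x$ be the discounted frequencies of $R_\beta$ from $0$, and put

$$\mu(i,a)=\beta x(i,a)+(1-\beta)x(i)1\{a=a_0\}.$$

By (8), $\mu\in\mathcal M$. Also $\langle C,\mu\rangle\le G_\beta+2(1-\beta)\|C\|$. With Lemma 3.2 this proves the formula for $g$.

Now apply the formula to $C+w$ and to the costs $C^F$. It shows that the second alternative in (iv), and also (B), holds if and only if there are $\mu_n\in\mathcal M$ with $\langle C,\mu_n\rangle\to g$ and $\mu_n\to0$. By Scheffé's lemma and Lemma 3.2, (A) holds if and only if a minimizing sequence has a limit of mass one. The result follows from Theorem 3.3. QED

We next ask which transition laws admit an optimal stationary rule for every bounded cost. A pointwise limit $\nu$ of members of $\mathcal M$ belongs to $\mathcal L$. Indeed, Fatou's lemma gives $\nu(j)\ge\sum_{i,a}\nu(i,a)P(i,j:a)$, and summing over $j$ shows that equality holds. We may think of $\mu_n-\nu$ as the part of $\mu_n$ which escapes. Condition (ii) below says that suitable averages of these parts can almost be sustained on their own.

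We need the following theorem of Simons [16].

> Let $f_1,f_2,\ldots$ be uniformly bounded functions on a set $Q$, and let $D\subset Q$. Suppose that whenever $\lambda_k\ge0$ and $\sum\lambda_k=1$, the function $\sum\lambda_kf_k$ attains its supremum over $Q$ at a point of $D$. Then $\sup_Q\limsup_kf_k=\sup_D\limsup_kf_k$.

Its use here follows its familiar role in proofs of James's theorem on functionals which attain their suprema (see [10], [11]).

**Theorem 4.2:** For the transition law of a replacement process, the following are equivalent.

(i) For every bounded cost there is an optimal stationary rule.

(ii) Whenever $\mu_n\in\mathcal M$ converge pointwise to $\nu$, the convex hull of $\{\mu_n-\nu:n\ge1\}$ is at $\ell^1$ distance zero from $\mathcal L$.

**Proof:** Assume (ii). Given $C$, subtract a constant so that $g=0$. Then $\langle C,\cdot\rangle\ge0$ on $\mathcal L$. Choose $\mu_n\in\mathcal M$ with $\langle C,\mu_n\rangle\to0$ and with a pointwise limit $\nu$. Applying (ii) to each tail of the sequence gives

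$$\sup_{n\ge m}\langle C,\mu_n-\nu\rangle\ge0\qquad\text{for all }m.$$

Hence $\langle C,\nu\rangle\le0$. So either $\nu=0$, or $\nu/|\nu|\in\mathcal M$ has cost $g$. In both cases Theorem 4.1 applies.

Conversely, assume (i), and suppose that for some sequence $\mu_n\to\nu$ the distance in (ii) is $\delta>0$. Since $\mathcal L$ is a convex cone, the Hahn–Banach theorem gives a bounded $C$ such that

$$\langle C,\cdot\rangle\ge0\ \text{ on }\mathcal L,\qquad\langle C,\mu_n\rangle\le\langle C,\nu\rangle-\delta\ \text{ for all }n.\tag{9}$$

Let $Q$ be the set of all $(x,r)$ for which there are $\mu'_n\in\mathcal M$ with $\mu'_n\to x$ pointwise and $\langle C,\mu'_n\rangle\to r$. Let $D$ consist of the points of $Q$ with $|x|\in\{0,1\}$.

On $D$ we have $\langle C,x\rangle-r\le0$. For $|x|=1$ this holds with equality by Scheffé's lemma, and for $x=0$ it follows from (9).

Let finite sets $F_k$ increase to the set of all pairs, and put

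$$f_k(x,r)=\langle C1_{F_k},x\rangle-r.$$

Given weights $\lambda_k$, the function $b=\sum\lambda_kC1_{F_k}$ vanishes at infinity. So $\langle b,\cdot\rangle$ is continuous under pointwise convergence of vectors of mass at most one. Consequently

$$\sup_Q\sum_k\lambda_kf_k=\sup_Q\,[\langle b,x\rangle-r]=-\inf_{\mu\in\mathcal M}\langle C-b,\mu\rangle.$$

By (i) and Theorem 4.1(iii), applied to the cost $C-b$, this supremum is attained on $D$.

Since $f_k(x,r)\to\langle C,x\rangle-r$, Simons's theorem gives $\langle C,x\rangle\le r$ throughout $Q$. But by (9), $Q$ contains a point $(\nu,r)$ with $r\le\langle C,\nu\rangle-\delta$. This is a contradiction. QED

We close the section with an application which needs no stability or monotonicity hypothesis.

**Definition:** A *queue with replacement* is a replacement process whose states are pairs $(n,q)$, with level $n\ge0$ and phase $q$ in a finite set, such that:

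- state $0$ lies in level 0;
- every action other than $a_0$ changes the level by at most one;
- for $n\ge1$, the available actions and their costs do not depend on $n$, nor does the joint law of the change of level and the new phase under any action other than $a_0$.

**Theorem 4.3:** Every queue with replacement has an optimal stationary rule, possibly randomized.

**Proof:** Subtract a constant so that $g=0$. For $m\ge1$, an *$m$-excursion* is a stretch of the process which starts at an accessible state $(m,q)$ and lasts until the level falls below $m$. We claim that there is a constant $K\ge0$, independent of $m$ and of the rule, such that every $m$-excursion of finite mean length has expected cost at least $-K$.

Let $m_q\ge1$ be the least positive level at which phase $q$ is accessible. By repeated trials, separated by replacements, $(m_q,q)$ can be reached from $0$ in some finite mean time $t_q$. From there we can copy the given excursion, shifted down by $m-m_q$ levels. We then replace and start again.

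By the renewal reward theorem and $g=0$, the expected cost of one such cycle is nonnegative. The claim follows with $K=\|C\|\max_q(t_q+1)$.

Now let $\mu\in\mathcal M$, and let $\mu[m]$ be its mass on level $m$. The ergodic sets of $S_\mu$ lying entirely in levels $\ge m$ have nonnegative average cost. By the cycle formula, the rest of the mass in these levels consists of $m$-excursions of finite mean length. These begin at a total rate of at most $\mu[m-1]$. Therefore

$$\langle C,\mu\rangle\ge\langle C1_{\{\text{level}<m\}},\mu\rangle-K\mu[m-1].$$

Apply this to a minimizing sequence with pointwise limit $\nu$. Each level is finite, so

$$0\ge\langle C1_{\{\text{level}<m\}},\nu\rangle-K\nu[m-1].$$

Letting $m\to\infty$ gives $\langle C,\nu\rangle\le0$. So either $\nu=0$, or $\nu/|\nu|\in\mathcal M$ has cost $g$, and Theorem 4.1 applies. QED

## 5. Counterexample

One might hope to replace (U) by the requirement that $g(i)$ be constant, reading $g$ for $G$ in Theorem 3.3. The following example shows that this fails even when there is a single class. The ladder with summable risks is an idea of Ross [13]. Here the penalty lasts a finite time, so that all states communicate.

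**Example 5.1:** The states are rungs $1,2,\ldots$, free states $1',2',\ldots$, and penalty states $1'',2'',\ldots$. The cost is 0 in the free states and 1 elsewhere.

From $k'$ the process moves to $(k-1)'$, and from $k''$ to $(k-1)''$. From $1'$ and $1''$ it moves to rung 1.

At rung $i$ one may climb to $i+1$ or leave. Leaving leads to $(i^2)'$ with probability $1-2^{-i}$. With probability $2^{-i}$ it leads to $L''$, where $L$ is drawn afresh with

$$P(L\ge n)=\frac1{1+\log n},\qquad n\ge1.$$

All states are mutually accessible. Call the stretch from one visit to rung 1 until the next a *passage*.

Let $R^*$ leave at rung $k$ on the $k$th passage. If it starts at a higher rung, it first leaves at once. By the Borel–Cantelli lemma only finitely many penalties occur. Almost surely, the first $k$ passages then have cost of order $k^2$ and length of order $k^3$, and each visits any given state at most once.

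By bounded convergence, $R^*$ has average cost 0, even with a surcharge on a finite set. Thus $g(i)=0$ for all $i$, an optimal rule exists, and (B) holds with $g$ in place of $G$. Assumption (U) fails, since the remote penalty states give $G=1$.

We claim that $\varphi(1,S)\ge1/9$ for every stationary rule $S$.

Let $J$ be the rung at which $S$ leaves. If $P(J=\infty)>0$, the process eventually climbs forever and the average cost is 1. Otherwise the passages are independent and identically distributed.

Put $\beta=e^{-1/T}$. Let $u(T)$ and $v(T)$ be $1-\beta$ times the expected discounted time which one passage spends in states of cost 1 and of cost 0, respectively. Then

$$(1-\beta)\psi(1,\beta,S)=\frac{u(T)}{u(T)+v(T)}.$$

The climb gives $u(T)\ge E(1-e^{-J/T})$. Since $1-e^{-y^2}\le\min(1,y)\le2(1-e^{-y})$ for $y\ge0$,

$$v(T)\le E(1-e^{-J^2/T})\le2u(\sqrt T).$$

Suppose that $\varphi(1,S)<1/9$. By (2), for all large $T$,

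$$u(T)\le\frac{v(T)}8\le\frac{u(\sqrt T)}4.$$

For $T_m=2^{2^m}$ this gives $u(T_m)=O(4^{-m})$.

On the other hand, fix $j$ with $P(J=j)>0$. The penalty alone gives

$$u(T)\ge P(J=j)\,2^{-j}e^{-j/T}(1-e^{-1})\,P(L\ge T).$$

Hence $u(T_m)\ge c\,2^{-m}$ for some $c>0$, a contradiction. QED
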